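# A Short Proof of the Overadaptation Theorem: The Role of Spectral Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the weights of a pre-trained model and its fine-tuned version can reduce forgetting and also improve accuracy on the fine-tuning task. Hao et al. (2025) explained both effects by a theorem on over-parameterized linear regression. Their proof estimates five families of terms, mostly by leave-one-out arguments, and then compares the leading terms of the risks. We give a short proof whose only probabilistic input is the textbook singular value bound for subgaussian matrices. It recovers every leading-order comparison on the full range of regularization and averaging parameters, with a smaller failure probability. It also compares the exact risks. The published statement needs two provisos, and we show by counterexample that neither can be dropped.

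## 1. Introduction

Fine-tuning on a small, noisy dataset can move a model too far from its pre-trained weights. A common remedy is to interpolate between the old and new weights (Wortsman et al., 2022). Hao et al. (2025, Theorem 5.1) justified this remedy in a linear model with two tasks. They showed that ridge fine-tuning improves on ridgeless fine-tuning, and that averaging improves on both.

The conclusion is a short list of inequalities, but the proof estimates each risk separately, term by term. This raises a question:

*Can the risks be compared without being estimated one at a time?*

They can. Sections 3 and 4 give the model and the theorem. Section 5 gives the proof, which consists of two lemmas and three scalar identities.

### 1.1. High-level ideas of the proof

1. **(One family of estimators.)** Every estimator in the theorem is obtained by shrinking the ridgeless update along the singular directions of the fine-tuning design. To leading order, its risk is a positively weighted sum of scalar quadratics in the shrinkage factors.
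2. **(One norm inequality.)** The prediction norm is controlled by the empirical norm plus the Euclidean norm. Shrinkage decreases both of these, so it cannot substantially amplify the pre-training bias.
3. **(Differences of risks.)** Pre-training error changes the gap between two risks by a vanishing multiple of the distance between their shrinkage factors. Strict inequalities therefore survive even as the two estimators approach each other.

### 1.2. Scope overview

Read literally, the published statement is false at two boundaries (Proposition 4.2).

1. **(Interpolation threshold.)** Ridgeless fine-tuning can be worse than no fine-tuning when the fine-tuning covariance has rank $n+1$. We prove this one inequality under a lower eigenvalue bound that the original proof also uses. The other four inequalities do not need it.
2. **(Nearly optimal regularization.)** Averaging is claimed to lower the fine-tuning risk for every penalty below a value $\lambda'$. We prove this for the leading terms, which are what the original proof compares. For the exact risks it can fail just below $\lambda'$, and we prove it up to $(1-o(1))\lambda'$.

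## 2. Related Works

**Understanding model ensemble.** The only earlier proof we know is that of Hao et al. (2025). It follows the leave-one-out method of Bartlett et al. (2020) and uses the covariance concentration theorem of Koltchinskii and Lounici (2017). The model and the thresholds $\lambda'$ and $\tau'$ are due to Hao et al. So are the observation that the two covariances agree on the update, the quadratic dependence on the averaging weight, and the trace form of our identity (8). We rederive what we need and invoke none of their lemmas.

**Ridge regression.** Diagonalizing the ridge risk goes back to Hoerl and Kennard (1970). For isotropic random coefficients, see Dobriban and Wager (2018) and Ali et al. (2019). Comparing regularized empirical and population norms is a standard device (Hsu et al., 2014). The split into leading and tail coordinates comes from Bartlett et al. (2020) and Tsigler and Bartlett (2023). Our bound on the pre-training bias is a crude version of the one in the latter paper.

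**Pre-training and fine-tuning.** Dar et al. (2024) study ridge regression centered at a minimum-norm source estimator. In their formulas the source error enlarges the effective difference between the tasks, and this mechanism drives our second counterexample. The first is the familiar variance peak at the interpolation threshold (Hastie et al., 2022).

## 3. Problem Setup and Notations

**Notation.** We write $\|\cdot\|_2$ for the Euclidean or operator norm, $\mu_i(M)$ for the $i$-th largest eigenvalue, and $M^+$ for the pseudoinverse. Inverses of singular matrices are read as pseudoinverses. The hypotheses are asymptotic, so $n$ is always sufficiently large. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on those in the hypotheses, and never on $n$, $\lambda$ or $\tau$.

We observe two independent samples of size $n$,
$$
Y=X\theta+\epsilon,\qquad \tilde Y=\tilde X\tilde\theta+\tilde\epsilon,
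$$
under the following assumptions.

1. The designs are $X=Z\Sigma^{1/2}$ and $\tilde X=\tilde Z\tilde\Sigma^{1/2}$. The entries of $Z,\tilde Z\in\mathbb R^{n\times p}$ are independent, centered and $\sigma_x$-subgaussian, with unit variance.
2. Given the designs and parameters, the entries of $\epsilon$ and $\tilde\epsilon$ are independent and centered, with variances $\sigma^2$ and $\tilde\sigma^2$.
3. The parameters are $\theta=\theta_c+\alpha_1$ and $\tilde\theta=\theta_c+\alpha_2$, with $\|\theta_c\|_2=O(1)$. The vectors $\theta_c,\alpha_1,\alpha_2$ are independent of each other and of the designs. Each $\alpha_j$ is centered with covariance $\zeta_jI$.

Put $K=\tilde X\tilde X^T$ and $K_\lambda=K+n\lambda I$. The pre-trained, ridge and ensemble estimators are
$$
\hat\theta_1=X^+Y,\qquad
\hat\theta_\lambda=\hat\theta_1+\tilde X^TK_\lambda^{-1}(\tilde Y-\tilde X\hat\theta_1),\qquad
\hat\theta_\lambda^\tau=(1-\tau)\hat\theta_1+\tau\hat\theta_\lambda .
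$$
The ridgeless estimator $\hat\theta_2$ is the ridge estimator with $\lambda=0$. With $\mathbb E$ denoting expectation given $X,\tilde X,\theta_c$, the *exact risks* are
$$
\mathcal L_{\rm pre}(\hat\theta)=\mathbb E\,(\hat\theta-\theta)^T\Sigma(\hat\theta-\theta),\qquad
\mathcal L_{\rm ft}(\hat\theta)=\mathbb E\,(\hat\theta-\tilde\theta)^T\tilde\Sigma(\hat\theta-\tilde\theta).
$$
The *leading-order risks* are obtained by setting $\theta_c$, $\alpha_1$ and $\epsilon$ to zero. They are the approximations listed in Lemma 6.1 of Hao et al.

For fixed or random vectors, write $\langle y,z\rangle=\mathbb E\,y^T\tilde\Sigma z$ and $\|z\|_{\tilde\Sigma}^2=\langle z,z\rangle$.

**Discussion on the setting.** These are the estimators and risks in Appendix C.2 of Hao et al. Centering of the $\alpha_j$ is implicit there, since their risk formulas have no cross terms. Appendix B below removes it under the eigenvalue bound that their proof uses.

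## 4. Main Theorems and Interpretations

We keep the two original conditions.

**Condition 1.** The covariances are
$$
\Sigma=\mathrm{diag}(I_{k^*},\gamma I_{p-k^*}),\qquad
\tilde\Sigma=\mathrm{diag}(I_{k^*},\gamma I_{\tilde p-k^*},0).
$$

**Condition 2.** For a constant $\xi\in(0,1)$ and a constant $c_1\ge1$:

1. $k^*=O(1)$, $p=\omega(n)$ and $p=o(n^{1+\xi})$.
2. $\tilde p>n$, $\tilde p\asymp n$, $\tilde p\gamma\asymp1$ and $\tilde p\gamma>2c_1\tilde\sigma^2/\zeta_2$.
3. $\zeta_1=O(n^{-\xi})$, $\zeta_2\asymp\sigma^2\asymp\tilde\sigma^2$, $\zeta_2=o(1)$ and $\zeta_2=\omega(\max\{n^{-(1-\xi)/2},n^{-\xi}\})$.

**Discussion on the conditions.** Hao et al. take a large $c_1$ depending on $\sigma_x$, whereas any $c_1\ge1$ suffices here. The conditions involving $\xi$ enter only through
$$
\eta:=\frac{\zeta_1+\sqrt p/n}{\zeta_2}+\frac np=o(1).
$$
Indeed, $\zeta_1=o(\zeta_2)$ and $\sqrt p/n=o(n^{-(1-\xi)/2})=o(\zeta_2)$.

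The two thresholds are
$$
\lambda'=\frac{\tilde\sigma^2}{n\zeta_2},\qquad
\tau'(\lambda)=\frac{\zeta_2\,\mathrm{tr}\{K_\lambda^{-1}\tilde X\tilde\Sigma\tilde X^T\}}
{\mathrm{tr}\{K_\lambda^{-2}(\zeta_2K+\tilde\sigma^2I)\tilde X\tilde\Sigma\tilde X^T\}} .
$$

**Theorem 4.1.** *Assume Conditions 1 and 2. There are constants $b,c,C>1$, with $b$ and $c$ depending only on $\sigma_x$, such that with probability at least $1-e^{-n/c}$ over $X,\tilde X$ the following hold simultaneously. They hold for both the leading-order and the exact risks, subject to provisos (a) and (b).*

1. *(Regularization.) For $0<\lambda\le2\lambda'$,*
$$
\mathcal L_{\rm ft}(\hat\theta_\lambda)<\mathcal L_{\rm ft}(\hat\theta_2)<\mathcal L_{\rm ft}(\hat\theta_1).
$$
2. *(Ensemble and forgetting.) For $0<\lambda\le2\lambda'$ and $\tau'(\lambda)/2\le\tau<1$,*
$$
(\mathcal L_{\rm pre}+\mathcal L_{\rm ft})(\hat\theta_\lambda^\tau)
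<(\mathcal L_{\rm pre}+\mathcal L_{\rm ft})(\hat\theta_\lambda)
<(\mathcal L_{\rm pre}+\mathcal L_{\rm ft})(\hat\theta_2).
$$
3. *(Ensemble and fine-tuning.) For $0\le\lambda<\lambda'$ and $\tau'(\lambda)\le\tau<1$,*
$$
\mathcal L_{\rm ft}(\hat\theta_\lambda^\tau)<\mathcal L_{\rm ft}(\hat\theta_\lambda).
$$

*(a) The second inequality of item 1 is asserted when $\mu_n(K)\ge\frac32\tilde\sigma^2/\zeta_2$. On the same event, this is automatic if $\tilde p\ge bn$.*

*(b) For the exact risks, item 3 is asserted when $\lambda\le(1-C\eta)\lambda'$.*

The probability is at least $1-\delta$ whenever $\ln(1/\delta)<n^\xi/c$, which is the original guarantee. Proviso (b) admits every fixed ratio $\lambda/\lambda'<1$ for large $n$.

Under Condition 2, proviso (a) follows from the bound $\mu_n(K)\ge(\tilde p-k^*)\gamma/c_1$ used in Appendix C.4 of Hao et al. They take that bound from a lemma of Bartlett et al., which requires an effective rank of at least $bn$ for a sufficiently large constant $b$. They then set $b=1$, which the lemma does not allow.

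We do not claim that $b$ or $\eta$ is optimal, but neither proviso can be deleted.

**Proposition 4.2.** *For any fixed $k^*\ge0$ and $c_1\ge1$, there are models with Gaussian designs satisfying Conditions 1 and 2 in which the following hold with probability tending to one.*

1. *If $\tilde p=n+1$, then $\mathcal L_{\rm ft}(\hat\theta_2)>\mathcal L_{\rm ft}(\hat\theta_1)$, for both kinds of risk.*
2. *For any admissible $\tilde p$, the exact risks satisfy $\mathcal L_{\rm ft}(\hat\theta_\lambda^\tau)>\mathcal L_{\rm ft}(\hat\theta_\lambda)$ for all $\lambda<\lambda'$ sufficiently close to $\lambda'$ and all $\tau$ in the nonempty interval $[\tau'(\lambda),1)$.*

The proposition is proved in Appendix A and plays no part in the proof of the theorem.

**Comparing with the previous proof.** The original argument expands eight risks and bounds the terms in $\theta_c,\zeta_1,\sigma,\zeta_2,\tilde\sigma$ separately. The last two families receive two-sided bounds in two regimes of $\lambda$. Our argument uses one expansion for all estimators and both objectives. It needs no Woodbury identity, leave-one-out matrices, effective ranks or dimension-free covariance concentration.

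## 5. Proof of Theorem 4.1

Write $k=k^*$, $t=n\lambda$, $s=n\lambda'=\tilde\sigma^2/\zeta_2$ and $\mu_i=\mu_i(K)$. Condition 2 gives $s\asymp1$, $\gamma\asymp1/n$ and $\mathrm{tr}\,\tilde\Sigma\lesssim1$.

We use one standard fact, Lemma C.1. An $N\times d$ subgaussian matrix $G$ with $N\ge d$ satisfies $G^TG\preceq bNI$, and also $G^TG\succeq\frac34NI$ if $N\ge bd$, except with probability exponentially small in $N$. Set $\ell=\lfloor n/b\rfloor$.

### 5.1. Approximating Differences of Excess Risks

**Lemma 5.1.** *With probability at least $1-e^{-n/c}$,*
$$
\mu_n(XX^T)\gtrsim p/n,\qquad \mu_{k+1}\lesssim1\lesssim\mu_\ell,\qquad
\mu_n\ge\tfrac34\tilde p\gamma\ \text{ if }\tilde p\ge bn, \tag{1}
$$
*and every $v\in\mathbb R^p$ satisfies*
$$
\sqrt n\,\|v\|_{\tilde\Sigma}\lesssim\|Xv\|_2+\sqrt{p/n}\,\|v\|_2, \tag{2}
$$
$$
\|\tilde Xv\|_2\lesssim\sqrt n\,\|v\|_{\tilde\Sigma}\lesssim\|\tilde Xv\|_2+\|v\|_2. \tag{3}
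$$

*Proof.* Only the first $\tilde p$ columns of $\tilde Z$ matter, so set the others to zero. Apply Lemma C.1 to $Z^T$, to the first $\tilde p$ rows of $\tilde Z^T$, and to the first $\ell$ columns of each of $Z$ and $\tilde Z$. In particular, $\|Z\|_2^2\lesssim p$ and $\|\tilde Z\|_2^2\lesssim n$. The latter gives the first inequality in (3).

The lower bounds in (1) follow from $XX^T\succeq\gamma ZZ^T$ and $K\succeq\gamma\tilde Z\tilde Z^T$, keeping only the first $\ell$ columns to bound $\mu_\ell$. Since $K-\gamma\tilde Z\tilde Z^T$ has rank at most $k$, we also have $\mu_{k+1}\le\gamma\|\tilde Z\|_2^2\lesssim1$.

Let $v'$ be the projection of $v$ onto the first $k\le\ell$ coordinates. Then
$$
\|v\|_{\tilde\Sigma}\le\|v'\|_2+\sqrt\gamma\,\|v\|_2,\qquad
\sqrt n\,\|v'\|_2\lesssim\|Xv'\|_2\le\|Xv\|_2+\sqrt\gamma\,\|Z\|_2\|v\|_2 .
$$
This proves (2). The same argument with $\tilde X,\tilde Z$ completes (3). ∎

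Fix designs in this event. From now on $i$ ranges over the indices with $\mu_i>0$. Let $v_i$ be corresponding orthonormal eigenvectors of $\tilde X^T\tilde X$, and put $w_i=v_i^T\tilde\Sigma v_i$. Each $v_i$ is supported on the first $\tilde p$ coordinates, so $w_i\ge\gamma$. Hence
$$
\sum_iw_i\le\mathrm{tr}\,\tilde\Sigma\lesssim1,\qquad
\sum_{k<i\le\ell}w_i\gtrsim1,\qquad
\mu_i\asymp1\ \text{ for }k<i\le\ell. \tag{4}
$$

A *filter* is a vector $a$ with entries $a_i\in[0,1]$. Define
$$
A=\sum_ia_iv_iv_i^T,\qquad
\hat\theta(a)=\hat\theta_1+A(\hat\theta_2-\hat\theta_1),\qquad
\|a\|_w^2=\sum_iw_ia_i^2=\mathrm{tr}\{A\tilde\Sigma A\}.
$$
Let $h_i=\mu_i/(\mu_i+t)$. By the singular value decomposition of $\tilde X$, the filters $\mathbf 0,\mathbf 1,h,\tau h$ give $\hat\theta_1,\hat\theta_2,\hat\theta_\lambda,\hat\theta_\lambda^\tau$ respectively.

We treat the two objectives together. Set
$$
R_1(a)=\frac{\mathcal L_{\rm ft}(\hat\theta(a))}{\zeta_2},\qquad
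R_2(a)=\frac{(\mathcal L_{\rm pre}+\mathcal L_{\rm ft})(\hat\theta(a))}{\zeta_2},
$$
and, for $m=1,2$,
$$
F_m(a)=\sum_iw_i\Big[m\Big(1+\frac s{\mu_i}\Big)a_i^2-2a_i\Big].
$$

**Lemma 5.2.** *For $m=1,2$, uniformly over filters $a,a'$,*
$$
R_m(a)-R_m(a')=F_m(a)-F_m(a')+O\big(\eta\,\|a-a'\|_w\big).
$$
*For the leading-order risks the error term is zero.*

*Proof.* Put $u=\theta_c-\hat\theta_1$, so that $\theta-\hat\theta_1=u+\alpha_1$ and $\tilde\theta-\hat\theta_1=u+\alpha_2$. The update is
$$
\Delta=\hat\theta(a)-\hat\theta_1=A(\alpha_2+\tilde X^+\tilde\epsilon+u).
$$
It is supported on the first $\tilde p$ coordinates, so $\Sigma\Delta=\tilde\Sigma\Delta$. Expanding the squares gives
$$
\begin{aligned}
\zeta_2[R_m(a)-R_m(\mathbf 0)]
&=m\|\Delta\|_{\tilde\Sigma}^2-2\langle\Delta,\ \alpha_2+mu+(m-1)\alpha_1\rangle\\
&=\zeta_2F_m(a)+\langle Au,\ mAu-2mu-2(m-1)\alpha_1\rangle .
\end{aligned}\tag{5}
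$$
The second line holds because $\alpha_2$ and $\tilde X^+\tilde\epsilon$ are centered, are uncorrelated with each other and with $(u,\alpha_1)$, and have covariances $\zeta_2I$ and $\zeta_2\sum_i(s/\mu_i)v_iv_i^T$.

For the leading-order risks $u=\alpha_1=0$, and we are done. In general, subtracting (5) for $a'$ leaves the error
$$
\big\langle(A-A')u,\ m(A+A'-2I)u-2(m-1)\alpha_1\big\rangle. \tag{6}
$$
Write $u=r+g$, where $r=(I-X^+X)\theta_c$ is fixed and $g=-X^+X\alpha_1-X^+\epsilon$ is centered. Then (6) is the sum of the two expressions obtained by replacing $(u,\alpha_1)$ with $(g,\alpha_1)$ and with $(r,0)$. We bound each by Cauchy–Schwarz.

If $\mathbb Ezz^T\preceq\beta I$, then $\|Mz\|_{\tilde\Sigma}^2\le\beta\,\mathrm{tr}\{M^T\tilde\Sigma M\}$ for every fixed matrix $M$. In particular,
$$
\|(A-A')z\|_{\tilde\Sigma}\le\sqrt\beta\,\|a-a'\|_w,\qquad
\|Az\|_{\tilde\Sigma},\ \|A'z\|_{\tilde\Sigma},\ \|z\|_{\tilde\Sigma}\lesssim\sqrt\beta .
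$$

*The centered part.* By (1), both $g$ and $\alpha_1$ admit $\beta\lesssim\zeta_1+\sigma^2n/p$. Their contribution to (6) is therefore $O(\zeta_1+\sigma^2n/p)\,\|a-a'\|_w$.

*The fixed part.* Since $\|r\|_2\lesssim1$, we have $\|(A-A')r\|_{\tilde\Sigma}\lesssim\|a-a'\|_w$. Since $Xr=0$, inequality (2) gives $\|r\|_{\tilde\Sigma}\lesssim\sqrt p/n$. The contraction $A$ commutes with $\tilde X^T\tilde X$, so (3) gives
$$
\sqrt n\,\|Ar\|_{\tilde\Sigma}
\lesssim\|\tilde XAr\|_2+\|Ar\|_2
\le\|\tilde Xr\|_2+\|r\|_2
\lesssim\sqrt n\,\|r\|_{\tilde\Sigma}+1
\lesssim\sqrt{p/n}.
$$
The same holds for $A'$. The contribution of $r$ is therefore $O(\sqrt p/n)\,\|a-a'\|_w$.

Adding the two contributions and dividing by $\zeta_2\asymp\sigma^2$ proves the lemma. ∎

### 5.2. Comparing the Estimators

**Regularization.** Let $0<t\le2s$. Substituting $h_i=\mu_i/(\mu_i+t)$ gives
$$
F_1(\mathbf 1)-F_1(h)=t\sum_i\frac{w_i}{(\mu_i+t)^2}\Big(2s-t+\frac{st}{\mu_i}\Big). \tag{7}
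$$
The gap for $F_2$ is at least as large, because $F_2-F_1$ increases in each coordinate.

The last factor in (7) is affine in $t$, so it is at least $2s\min\{1,s/\mu_i\}$. Thus it is always positive, and it is $\gtrsim1$ for $i>k$. Put $V=\sum_{i>k}w_i(\mu_i+t)^{-2}$. By (4), $V\gtrsim1$, while the corresponding sum over $i\le k$ is $O(1)$. Therefore
$$
F_m(\mathbf 1)-F_m(h)\gtrsim tV,\qquad
\|\mathbf 1-h\|_w\lesssim t\sqrt{V+1}\lesssim tV .
$$
Since $\eta=o(1)$, Lemma 5.2 gives $R_m(h)<R_m(\mathbf 1)$ for $m=1,2$. These are the first inequality of item 1 and the second inequality of item 2.

**Fine-tuning against pre-training.** If $\mu_n\ge\frac32s$, then
$$
R_1(\mathbf 0)-R_1(\mathbf 1)=\sum_iw_i\Big(1-\frac s{\mu_i}\Big)+O(\eta)\ge\frac13\sum_iw_i-O(\eta)>0 .
$$
If $\tilde p\ge bn$, then $\mu_n\ge\frac34\tilde p\gamma>\frac32s$ by (1) and Condition 2. This completes item 1.

**Model ensemble.** Put $B=\sum_iw_ih_i$ and $Q=\sum_iw_i(1+s/\mu_i)h_i^2$. Then $F_m(\tau h)=mQ\tau^2-2B\tau$. Evaluating the traces in the eigenbasis of $K$ gives $\tau'(\lambda)=B/Q$.

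Let $\tau'(\lambda)/m\le\tau<1$, so that $m\tau Q\ge B$. Since $\|h-\tau h\|_w\lesssim1-\tau$, Lemma 5.2 gives
$$
\frac{R_m(h)-R_m(\tau h)}{1-\tau}=m(1+\tau)Q-2B+O(\eta)\ge mQ-B-O(\eta).
$$
Moreover,
$$
mQ-B=\sum_i\frac{w_i\mu_i}{(\mu_i+t)^2}\big[(m-1)\mu_i+ms-t\big]. \tag{8}
$$
For $t\le ms$ all terms are nonnegative, so we may keep only those with $k<i\le\ell$ and apply (4).

- For $m=2$ and $t\le2s$, the sum is $\gtrsim1$. This completes item 2.
- For $m=1$ and $t<s$, the sum is $\gtrsim s-t$. It is positive, which proves item 3 for the leading-order risks. It exceeds the $O(\eta)$ error when $t\le(1-C\eta)s$ and $C$ is large, which proves item 3 for the exact risks.

Theorem 4.1 follows. ∎

## 6. Conclusion and Discussion

In this model, the benefits of regularization and averaging can be read off one singular direction at a time. Randomness of the designs serves two purposes: it puts a constant share of the weight on eigenvalues of constant order, and it keeps the pre-training error small after filtering. Lemma 5.2 is uniform over filters, so it also applies to gradient flow started at $\hat\theta_1$ and stopped at time $T$, whose filter is $a_i=1-e^{-T\mu_i}$.

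## Appendix A. Proof of Proposition 4.2

Take Gaussian designs and
$$
\theta_c=0,\quad \xi=\tfrac12,\quad p=\lceil n\ln n\rceil,\quad \gamma=3c_1/\tilde p,\quad
\zeta_1=n^{-1/2},\quad \zeta_2=\sigma^2=\tilde\sigma^2=n^{-1/5}.
$$
Conditions 1 and 2 hold, and $s=1$. We work on the event constructed in the proof of Lemma 5.1.

### A.1. The interpolation threshold

Let $\tilde p=n+1$. By Lemma 5.2 and $w_i\ge\gamma$,
$$
R_1(\mathbf 1)-R_1(\mathbf 0)\ge\frac1n\sum_i\frac{n\gamma}{\mu_i}-O(1).
$$
By Marchenko and Pastur (1967), the empirical spectral distribution of $\tilde Z\tilde Z^T/n$ converges weakly in probability to the density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $(0,4)$. The matrix $K/(n\gamma)$ differs from $\tilde Z\tilde Z^T/n$ by a matrix of rank at most $k$, so it has the same limit.

The function $1/x$ is not integrable against this density. Testing against $\min\{L,1/x\}$ and letting $L\to\infty$ shows that the right side tends to infinity in probability.

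### A.2. Nearly optimal regularization

Take $\lambda=\lambda'$ and let $H=\sum_ih_iv_iv_i^T$. By (8) we have $Q=B$, so (5) gives
$$
\frac{\partial}{\partial\tau}\mathcal L_{\rm ft}(\hat\theta_{\lambda'}^\tau)\Big|_{\tau=1}=-2\langle Hu,(I-H)u\rangle .
$$
It suffices to show that this derivative is negative. It then stays negative for $(\lambda,\tau)$ near $(\lambda',1)$. By (8), $\tau'(\lambda)$ tends to $1$ from below as $\lambda\uparrow\lambda'$, and the claim follows.

Let $M=\mathbb Euu^T$, so that $\sigma^2X^+(X^+)^T\preceq M$ and $\|M\|_2\lesssim\zeta_2$. Let $D$ be the projection onto the first $k$ coordinates. Then
$$
\langle Hu,(I-H)u\rangle=\gamma\,\mathrm{tr}\{H(I-H)M\}+(1-\gamma)\,\mathrm{tr}\{HD(I-H)M\}.
$$
Since $\|\tilde X(I-H)\|_2=\max_i\sqrt{\mu_i}/(\mu_i+1)\le1$, inequality (3) gives $\|D(I-H)\|_2\lesssim n^{-1/2}$. As $D$ has rank $k$, the second term is $O(\zeta_2/\sqrt n)$.

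Let $U=[v_{k+1},\dots,v_\ell]$. By (4), the first term is at least a constant times $(\zeta_2/n)\|(XX^T)^{-1}XU\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Given $\tilde X$, the matrix $XU$ is distributed as $G(U^T\Sigma U)^{1/2}$, where $G$ is an $n\times(\ell-k)$ standard Gaussian matrix and $U^T\Sigma U\succeq\gamma I$. By Lemma C.1, all its singular values are $\gtrsim1$ with probability tending to one.

Also $\mu_{k+1}(XX^T)\le\gamma\|Z\|_2^2\lesssim\ln n$. Hence $(XX^T)^{-1}XU$ has at least $\ell-2k$ singular values that are $\gtrsim1/\ln n$. The first term is thus $\gtrsim\zeta_2/\ln^2n$, and it dominates the second. ∎

## Appendix B. Task Shifts That Are Not Centered

Assume only $\mathbb E\alpha_j\alpha_j^T=\zeta_jI$, without centering. Suppose $\mu_n\ge\frac32s$, which holds on our event when $\tilde p\ge bn$. Then Theorem 4.1 remains true with $\sqrt\eta$ in place of $\eta$.

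For $v$ supported on the first $\tilde p$ coordinates, $\|v\|_2\lesssim\sqrt n\,\|v\|_{\tilde\Sigma}$. So (3) gives, for every real vector $a$,
$$
\|Av\|_{\tilde\Sigma}\lesssim\|a\|_\infty\|v\|_{\tilde\Sigma}.
$$
The remaining coordinates affect neither side, so this holds for all $v$.

The first line of (5) is still valid, and $\tilde\epsilon$ still produces no cross terms. Every term outside $\zeta_2F_m(a)$ is a constant multiple of $\langle Ay,Az\rangle$ or $\langle Ay,z\rangle$, where $y,z\in\{\alpha_2,u,\alpha_1\}$ are not both $\alpha_2$. The second-moment bounds in the proof of Lemma 5.2 give $\|u\|_{\tilde\Sigma},\|\alpha_1\|_{\tilde\Sigma}\lesssim\sqrt{\eta\zeta_2}$ and $\|\alpha_2\|_{\tilde\Sigma}\lesssim\sqrt{\zeta_2}$.

Lemma 5.2 therefore holds with error $O(\sqrt\eta\,\|a-a'\|_\infty)$. In the three comparisons of Section 5.2, this distance is $O(t)$, $1$ and at most $1-\tau$ respectively, so the same arguments apply.

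## Appendix C. Auxiliary Lemma

**Lemma C.1** (a special case of Theorem 5.39 in Vershynin, 2012). *There are $b,c'>1$, depending only on $\sigma_x$, with the following property. Let $G$ be an $N\times d$ matrix with $N\ge d$, whose entries are independent, centered and $\sigma_x$-subgaussian with unit variance. With probability at least $1-4e^{-N/c'}$, we have $G^TG\preceq bNI$ and, if $N\ge bd$, also $G^TG\succeq\frac34NI$.*

*Proof.* We recall the standard argument. For a fixed unit vector $v$, the quantity $\|Gv\|_2^2$ is a sum of $N$ independent subexponential variables of mean one. Bernstein's inequality gives, for some $c_0=c_0(\sigma_x)>0$,
$$
\Pr\Big(\big|\|Gv\|_2^2/N-1\big|>x\Big)\le2e^{-c_0N\min\{x,x^2\}}.
$$
The unit sphere has a $\frac14$-net with at most $9^d$ points, and $\|G^TG/N-I\|_2$ is at most twice the largest deviation on this net. A union bound with $x$ a large constant proves the first claim. Taking $x=\frac18$ and $b$ large proves the second. ∎
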